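# Multi-frequency-band tests for white noise at growing scales under general heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the theory of the multi-frequency-band (MFB) tests of Liu, Zhu and Zhu (2020) from a fixed scale to a growing one. For any wavelet filter, we give a finite-sample Gaussian approximation for the wavelet packet variance ratios of heteroskedastic white noise. The error is a power of the largest share of the total squared variance that lies within one filter length, and its constant does not depend on the number of bands. The variance path need not be smooth or bounded, and any moment above the fourth suffices. For bounded or polynomially trending variances, the chi-squared approximation holds with $o(T)$ bands, and this range is exact. A feasible statistic attains the same range. We also prove that the squared gains of the packets of each Daubechies filter form a complete system, so that the test detects serial correlation at every lag.

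**Keywords:** Chi-squared approximation; Daubechies filters; Heteroskedasticity; Testing for white noise; Variance ratio test; Wavelet packets.

## 1. Introduction

Let $y_1,\dots,y_T$ be observations on a zero-mean time series. We wish to test
$$H_0:\ E(y_sy_t)=0\ \text{ for all } s\ne t, \tag{1.1}$$
when the variance changes over time and $\{y_t\}$ need not be a martingale difference sequence (MDS).

In the time domain, Lobato, Nankervis and Savin (2001, 2002) adapted the test of Box and Pierce (1970) to dependent stationary data. Dalla, Giraitis and Phillips (2022) and Giraitis, Li and Phillips (2024) allowed an MDS to be multiplied by a very general scale factor. All these tests use a fixed number $K$ of lags. Hong (1996) let $K\to\infty$ with $K=o(T)$ for i.i.d. data. For stationary white noise with eight moments, Shao (2011) reached $K=o(T^{1/2})$, and Xiao and Wu (2014) reached $K=O(T^a)$ with $a<1$. Guay, Guerre and Lazarová (2013) selected $K$ from stationary data. Bai, Dette and Wu (2025) allowed a growing $K$ without stationarity, using local stationarity, exponential moments and a bootstrap.

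In the frequency domain, Lee and Hong (2001) built a consistent wavelet test for homoskedastic data. Gençay and Signori (2015) introduced multi-scale variance ratio tests that tolerate heteroskedasticity. Liu, Zhu and Zhu (2020), hereafter LZZ, refined these tests with the maximum overlap discrete wavelet packet transform (MODWPT), which has $2^m$ bands at scale $m$. Their main result, Theorem 2.2, states that each sample wavelet variance ratio (WVR) is asymptotically normal for fixed $m$. It underlies the $\chi^2_{2^m-1}$ limit of their statistic $MFB_m$.

A fixed scale, however, checks only $2^m-1$ linear restrictions on the autocorrelations, so it misses many alternatives. Letting $m$ grow raises two questions. The first is how many bands a given variance path can support. The second is whether the bands eventually reveal every alternative. This is not automatic, because packets from a fixed filter lose frequency localization (Coifman, Meyer and Wickerhauser (1992)).

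This paper addresses both questions. We write $y_t=\sigma_tu_t$, where $\{u_t\}$ is weakly dependent with $p>4$ moments. The deterministic numbers $\sigma_t\ge0$ are not all zero and may depend on $T$. Time indices are read modulo $T$. Define
$$\lambda(K)=\max_J\frac{\sum_{t\in J}\sigma_t^4}{\sum_{t=1}^T\sigma_t^4}, \tag{1.2}$$
where $J$ runs over the windows of $K$ consecutive times. With $K+1$ the length of the filters at scale $m$, and under a non-degeneracy condition on the covariances, we obtain four results.

1. The sample WVRs are Gaussian, singly or jointly on Euclidean balls, up to an error $C\lambda(K)^c$. The constants are free of $T$, $m$, the filter and the path (Theorem 2.2).
2. A matching necessary condition holds. For bounded or polynomially trending variances, the exact range is $2^m=o(T)$ (Theorem 3.1 and Section 4).
3. A structured covariance estimator gives a feasible test over the same range (Theorem 3.2).
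4. For every Daubechies filter, the WVRs characterize white noise, and the feasible test is consistent against correlation at any lag (Theorems 2.1 and 3.3).

With the Haar filter, $MFB_m$ is a Wald portmanteau statistic with $2^m-1$ lags. Our results therefore also carry the time-domain null theory to $o(T)$ lags with $p>4$ moments, without stationarity or the MDS property. The price is a faster polynomial decay of dependence than LZZ assume, so at a fixed scale their theorem covers some processes that ours does not.

Section 2 studies the WVR and its estimator, Section 3 treats the tests, and Section 4 gives examples. The assumptions and all proofs are in the Appendix.

## 2. Wavelet variance ratio and its estimator

### 2.1. MODWPT-based WVR

Take a real scaling filter $\{g_l\}_{l=0}^{L-1}$ with $L$ even and $g_0g_{L-1}\neq0$, whose transfer function satisfies $G(0)=1$ and $|G(\omega)|^2+|G(\omega+\pi)|^2=1$. The associated wavelet filter has $|H(\omega)|=|G(\omega+\pi)|$. Put
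$$K=(2^m-1)(L-1).$$
At scale $m$, the MODWPT uses the filters $\{\widetilde v_{m,n,l}\}_{l=0}^K$, $0\le n<2^m$, whose transfer functions are the products $\prod_{j=0}^{m-1}M_j(2^j\omega)$ with $M_j\in\{G,H\}$. The index $n=0$ corresponds to $M_j\equiv G$; see Percival and Walden (2000).

Let $b_{m,n}\in\mathbb R^K$ have entries $b_{m,n,k}=\sum_l\widetilde v_{m,n,l}\widetilde v_{m,n,l+k}$. For a stationary process with autocorrelations $r_k$, the WVR is the variance of the filtered process divided by that of the original one:
$$\xi_{m,n}=2^{-m}+2\sum_{k=1}^Kb_{m,n,k}r_k. \tag{2.1}$$
Let $B_m=(b_{m,1},\dots,b_{m,2^m-1})$. We regard its column space $\mathcal B_m$ as a subspace of $\ell^2$ by appending zeros.

**Proposition 2.1.** *The matrix $B_m$ has rank $2^m-1$, and $\mathcal B_m\subset\mathcal B_{m+1}$.*

For the Haar filter, it follows that $\mathcal B_m=\mathbb R^K$. For longer filters, the dimension of $\mathcal B_m$ is only $K/(L-1)$. The next theorem shows that no direction is missed in the limit. Let $e_k$ be the $k$th unit vector.

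**Theorem 2.1.** *Suppose the filter is the Daubechies filter $D(L)$. Then there are $C<\infty$ and $\rho<1$, depending only on $L$, such that*
$$\operatorname{dist}(e_k,\mathcal B_m)\le Ck^2\rho^m\quad\text{for all }k,m\ge1.$$
*Hence a stationary process with square-summable autocorrelations is white noise if and only if $\xi_{m,n}=2^{-m}$ for all $m$ and $n$.*

The "only if" part is Theorem 2.1 of LZZ. The converse fails for some filters. For example, with $g=(\frac12,0,0,\frac12)$, only lags divisible by three enter (2.1).

The converse also fails for the Haar multi-scale ratios of Gençay and Signori (2015). These depend only on the sums $\sum_k(1-k/2^m)_+r_k$. All such sums vanish for the MA(6) process whose nonzero autocorrelations are $(r_4,r_5,r_6)=(0.1,-0.2,0.1)$.

### 2.2. The estimator of $\xi_{m,n}$

Assume throughout that $2K<T$. Let $W_{m,n,t}=\sum_l\widetilde v_{m,n,l}y_{t-l}$, and put
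$$R_k=\sum_{t=1}^Ty_ty_{t-k},\qquad R=(R_1,\dots,R_K)',\qquad\Gamma=\operatorname{var}(R).$$
Since the filtering is circular, the estimator of LZZ satisfies
$$\widehat\xi_{m,n,T}\equiv\frac{\sum_tW_{m,n,t}^2}{\sum_ty_t^2}=\frac1{2^m}+\frac{2b_{m,n}'R}{\sum_ty_t^2}.$$
LZZ standardize it with the limits of an average variance and of a long run variance. These limits need not exist here, so we use the finite-sample version
$$WV_{m,n}\equiv\frac{\sum_ty_t^2}{2\sqrt{b_{m,n}'\Gamma b_{m,n}}}\Big(\widehat\xi_{m,n,T}-\frac1{2^m}\Big)=\frac{b_{m,n}'R}{\sqrt{b_{m,n}'\Gamma b_{m,n}}}.$$
Let $\mathbf W_m=(WV_{m,1},\dots,WV_{m,2^m-1})'$ and $\Sigma_m=\operatorname{var}(\mathbf W_m)$. Set $\gamma=(p-4)/(p+4)$.

**Theorem 2.2.** *Suppose $H_0$ and Assumptions 1–2 in the Appendix hold. Then $\Sigma_m$ is nonsingular. For every $d\ge1$ and every matrix $A$ with $A\Sigma_mA'=I_d$,*
$$\sup_{\mathcal D}\big|P(A\mathbf W_m\in\mathcal D)-P(Z\in\mathcal D)\big|\le C\lambda(K)^{\gamma/42}, \tag{2.2}$$
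*where $Z\sim N(0,I_d)$ and $\mathcal D$ runs over all Euclidean balls and half-spaces. In particular,*
$$\max_{1\le n<2^m}\sup_x|P(WV_{m,n}\le x)-\Phi(x)|\le C\lambda(K)^{\gamma/42}.$$
*The constant $C$ depends only on $p$, $C_0$ and $c_0$ in the assumptions.*

For fixed $K$, the condition $\lambda(K)\to0$ reduces to $\max_t\sigma_t^4=o(\sum_t\sigma_t^4)$, the negligibility condition used by Dalla, Giraitis and Phillips (2022). By Proposition 2.1, a suitable $A$ also covers the multi-scale statistic of Gençay and Signori (2015). We have not optimized the exponent in (2.2).

## 3. Multi-frequency-band tests

The MFB statistic is
$$MFB_m=\mathbf W_m'\Sigma_m^{-1}\mathbf W_m=R'B_m(B_m'\Gamma B_m)^{-1}B_m'R.$$
For a statistic $Q$, write $\mathcal K_m(Q)=\sup_x|P(Q\le x)-P(\chi^2_{2^m-1}\le x)|$. With $J$ as in (1.2), define
$$\lambda_*(K)=\max_J\min_{1\le k\le K}\frac{\sum_{t\in J}\sigma_t^2\sigma_{t-k}^2}{\sum_t\sigma_t^4}\ \le\ \lambda(K).$$

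**Theorem 3.1.** *(i) Under the conditions of Theorem 2.2, $\mathcal K_m(MFB_m)\le C\lambda(K)^{\gamma/42}$.*

*(ii) Suppose the $u_t$ are i.i.d. $N(0,1)$, the filter is fixed and $\Sigma_m$ is nonsingular. Then, along any sequence of scales and variance paths, $\mathcal K_m(MFB_m)\to0$ implies $\lambda_*(K)\to0$.*

Thus $\lambda(K)\to0$ is the exact condition whenever $\lambda_*(K)\asymp\lambda(K)$, as in all examples of Section 4. The two quantities can differ when a short burst dominates the heaviest window. We do not locate the boundary in that case.

To use the test, we must estimate $\Gamma$, whose order may be close to $T$. Under $H_0$, this matrix is nearly diagonal outside its upper left corner. We therefore apply the estimator of Newey and West (1987) in the corner, in the spirit of Lobato, Nankervis and Savin (2002), and the diagonal estimator of Lobato, Nankervis and Savin (2001) elsewhere. For an integer $1\le q<T/2$, let
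$$\widehat\Gamma_{kl}=\begin{cases}\sum_{|j|<q}\big(1-\frac{|j|}q\big)\sum_ty_ty_{t-k}y_{t-j}y_{t-j-l},&k,l\le q,\\ \sum_ty_t^2y_{t-k}^2,&k=l>q,\\ 0,&\text{otherwise}.\end{cases}$$
This matrix is positive semidefinite. Our structured statistic is
$$MFB_m^s=\sup_{v\in\mathcal B_m}\frac{(v'R)^2}{v'\widehat\Gamma v}\qquad(0/0=0).$$
It equals $R'B_m(B_m'\widehat\Gamma B_m)^{-1}B_m'R$ whenever the inverse exists.

**Theorem 3.2.** *Under the conditions of Theorem 2.2,*
$$\mathcal K_m(MFB_m^s)\le C\big\{\lambda(K)^{\gamma/42}+q^{-1/4}+q\lambda(1)^{\gamma/8}\big\},$$
*where $C$ depends only on $p$, $C_0$ and $c_0$.*

The last two terms do not involve $m$. Hence, if $q\to\infty$ slowly, estimating $\Gamma$ costs nothing in the range of scales. We reject $H_0$ when $MFB_m^s$ exceeds the upper quantile of $\chi^2_{2^m-1}$.

For the power, we use the overlap condition
$$\min_{1\le l\le K}\sum_t\sigma_t^2\sigma_{t-l}^2\ge c_1\sum_t\sigma_t^4\quad\text{for a constant }c_1>0. \tag{3.1}$$

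**Theorem 3.3.** *Suppose a fixed Daubechies filter is used, Assumption 1 and (3.1) hold, $m\to\infty$ and $q^2\lambda(K)\to0$. Suppose also that*
$$\liminf_{T\to\infty}\frac{|\sum_tE(y_ty_{t-k})|}{\sum_t\sigma_t^2}>0$$
*for a fixed lag $k\ge1$, or more generally for lags $k=k_T$ with $k^2\rho^m\to0$. Then $MFB_m^s/2^m\to\infty$ in probability, and the power at any fixed level tends to one.*

## 4. Examples

### 4.1. Noise models

Assumption 1 covers processes that are geometrically near-epoch dependent in $L_p$ on an i.i.d. sequence. Assumption 2 follows from (3.1) in the two cases below. Write $D_k=\sum_t\sigma_t^2\sigma_{t-k}^2$.

First, let $\{u_t\}$ be an MDS whose conditional variance is at least $c>0$, as in GARCH models. Group the products in $v'R$ by their later time index. This gives a sum of martingale differences, and so $\operatorname{var}(v'R)\ge c^2\sum_kv_k^2D_k$.

Second, take the non-MDS model N12 of LZZ, $u_t=\epsilon_t+0.5\epsilon_{t-1}\epsilon_{t-2}$ with i.i.d. $N(0,1)$ innovations. The projection of $v'R$ on the second Wiener chaos is
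$$\sum_kv_k\sum_t\sigma_t\sigma_{t-k}\epsilon_t\epsilon_{t-k}$$
plus a term of norm at most $|v_1|D_1^{1/2}/4$. Hence $\operatorname{var}(v'R)\ge\frac9{16}\sum_kv_k^2D_k$.

### 4.2. Variance paths

Fix the filter. Direct calculation gives (3.1) and the orders below. The last column is sufficient under Assumptions 1–2, and it is necessary for $MFB_m$ already when $u_t$ is i.i.d. Gaussian.

| Path | Order of $\lambda(K)$ and $\lambda_*(K)$ | Range of scales |
|---|---|---|
| $0<c\le\sigma_t\le C$, otherwise arbitrary | $K/T$ | $2^m=o(T)$ |
| $\sigma_t=t^a$, $a>0$ | $K/T$ | $2^m=o(T)$ |
| $\sigma_t=\exp(t/b_T)$, $K\le b_T\le T$ | $K/b_T$ | $2^m=o(b_T)$ |

The first row allows seasonality and any number of breaks, and the second contains model N6 of LZZ. In both rows, $q\asymp\log T$ gives the correct asymptotic size for all $2^m=o(T)$. If also $m\to\infty$ and $2^m=o(T/\log^2T)$, the test with a Daubechies filter is consistent against every correlated stationary $\{u_t\}$ satisfying Assumption 1.

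## Appendix: Technical conditions and proofs

Write $\theta_h=(1+h)^{-8}$.

**Definition A.1.** For a sequence $\{\epsilon_t\}$, let $\mathcal F_s^t=\sigma(\epsilon_s,\dots,\epsilon_t)$. Let $\beta(h)$ be the supremum over $t$ of the $\beta$-mixing coefficient between $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+h}^\infty$. A variable $X_t$ is near-epoch dependent (NED) in $L_p$ with bound $a_h$ if $\|X_t-E(X_t|\mathcal F_{t-h}^{t+h})\|_p\le a_h$ for all $h\ge0$.

**Assumption 1.** For some $p>4$ and $C_0<\infty$, each $u_t$ has mean zero, satisfies $\|u_t\|_p\le C_0$, and is NED in $L_p$ with bound $C_0\theta_h$. Moreover, $\beta(h)^{1-4/p}\le C_0\theta_h$.

**Assumption 2.** For some $c_0>0$, $v'\Gamma v\ge c_0|v|^2\sum_t\sigma_t^4$ for all $v\in\mathcal B_m$.

Here $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Distances between times are circular.

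We use two standard tools repeatedly.

- *Product formula* (Leonov and Shiryaev (1959)). A joint cumulant of products equals a sum of products of block cumulants. The sum runs over the partitions of all the factors that connect the products.
- *Coupling* (Berbee (1979)). If $X$ and $Y$ have $\beta$-mixing coefficient $\beta$, then on an enlarged space $Y$ has a copy that is independent of $X$ and differs from $Y$ with probability $\beta$.

### Proof of Proposition 2.1

Let $\varphi=|G|^2-|H|^2$. It is an even trigonometric polynomial of degree $L-1$, with $|\varphi|\le1$ and $\varphi(\omega+\pi)=-\varphi(\omega)$. The squared gains at scale $m$ are the functions $2^{-m}\prod_{j<m}\{1\pm\varphi(2^j\omega)\}$. They span the same space $\mathcal S_m$ as the products
$$\varphi_S(\omega)=\prod_{j\in S}\varphi(2^j\omega),\qquad S\subset\{0,\dots,m-1\}.$$
These products have distinct degrees, so $\dim\mathcal S_m=2^m$.

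For $S\ne\emptyset$, the frequencies of $\varphi_S$ are odd multiples of $2^{\min S}$, so $\varphi_S$ has mean zero. The $n$th squared gain is therefore $2^{-m}+2\sum_kb_{m,n,k}\cos k\omega$. Since the squared gains sum to one,
$$\mathcal S_m=\Big\{a+2\sum_kv_k\cos k\omega:\ a\in\mathbb R,\ v\in\mathcal B_m\Big\}. \tag{A.1}$$
Both claims follow, because $\mathcal S_m\subset\mathcal S_{m+1}$. $\Box$

### Proof of Theorem 2.1

In this proof, $\langle\cdot\rangle$ is the average over a period and $\|\cdot\|$ is the corresponding $L_2$ norm.

For $D(L)$, $G$ has a zero of order $L/2$ at $\pi$ (Daubechies (1992)). So $\varphi'$ has degree $L-1$ and zeros of order $L-1$ at $0$ and $\pi$. This forces $\varphi'=-c\sin^{L-1}$ with $c>0$. As a function of $\cos\omega$, $\varphi$ is then odd, concave on $[0,1]$, and equal to one at one. Hence $\alpha=\cos/\varphi$ is smooth and $0<\alpha\le1$.

For a smooth, even, $2\pi$-periodic $F$, let $F_\pm(\omega)=\{F(\omega)\pm F(\omega+\pi)\}/2$. The only zeros of $\varphi$ are simple ones at $\pm\pi/2$, where $F_-$ vanishes. So
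$$F_0(2\omega)=F_+(\omega),\qquad F_1(2\omega)=F_-(\omega)/\varphi(\omega)$$
define smooth, even, $2\pi$-periodic functions. The space $\mathcal S_{m+1}$ consists of the sums $f_0(2\omega)+\varphi(\omega)f_1(2\omega)$ with $f_0,f_1\in\mathcal S_m$. Functions of these two types are orthogonal, and $|\varphi|\le1$. Therefore
$$\operatorname{dist}^2(F,\mathcal S_{m+1})\le\operatorname{dist}^2(F_0,\mathcal S_m)+\operatorname{dist}^2(F_1,\mathcal S_m). \tag{A.2}$$

We construct an energy that contracts under $F\mapsto(F_0,F_1)$, by a two-norm argument in the manner of Lasota and Yorke (1973). Put
$$\mathcal E_1(F)=\langle\sin^2\cdot F'^2\rangle,\qquad\mathcal E_2(F)=\min_a\|\{(F-a)\sin\}''\|^2.$$
Adding a constant to $F$ changes none of the energies of $F$, $F_0$ or $F_1$. We may thus assume that the odd function $Y=F\sin$ is orthogonal to $\sin$. Then $\mathcal E_2(F)=\|Y''\|^2$, and integration by parts gives $\mathcal E_1(F)=\|Y'\|^2-\|Y\|^2$. Since $Y$ has only frequencies of at least two,
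$$\tfrac12(\|Y\|^2+\|Y'\|^2)\le\mathcal E_1(F)\le\mathcal E_2(F). \tag{A.3}$$

*The first energy.* We have $\mathcal E_1(F)=\mathcal E_1(F_+)+\mathcal E_1(F_-)$ and
$$\mathcal E_1(F_0)=\langle\sin^2\cos^2\cdot F_+'^2\rangle=\mathcal E_1(F_+)-\langle\sin^4\cdot F_+'^2\rangle.$$
Let $f=F_-/\varphi$. Using $|\cos|\le|\varphi|$, the identity $(\varphi f)'^2=\varphi^2f'^2+\varphi'(\varphi f^2)'$, and integration by parts, we get
$$\mathcal E_1(F_1)=\langle\sin^2\cos^2\cdot f'^2\rangle\le\langle\sin^2\cdot\varphi^2f'^2\rangle=\mathcal E_1(F_-)-c(L+1)\langle\sin^L\cdot\alpha F_-^2\rangle.$$
With $Y_\pm=F_\pm\sin$, these relations give
$$\mathcal E_1(F_0)+\mathcal E_1(F_1)\le\mathcal E_1(F)-\mathcal L(Y), \tag{A.4}$$
where
$$\mathcal L(Y)=\|Y_+'\sin-Y_+\cos\|^2+c(L+1)\langle\sin^{L-2}\cdot\alpha Y_-^2\rangle.$$

The nonnegative quadratic form $\mathcal L$ is continuous in the Sobolev space $H^1$. Among odd functions, it vanishes only on multiples of $\sin$. Consequently, for each $\varepsilon>0$,
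$$\mathcal E_1(F)\le\varepsilon\mathcal E_2(F)+C_\varepsilon\mathcal L(Y). \tag{A.5}$$
Otherwise some sequence would have $\mathcal E_1=1$, $\mathcal E_2\le1/\varepsilon$ and $\mathcal L\to0$. As $H^2$ embeds compactly in $H^1$, a subsequence would converge to a nonzero odd $Y$ orthogonal to $\sin$ with $\mathcal L(Y)=0$, which is impossible.

*The second energy.* We have $F_0(2\omega)\sin2\omega=2Y_+(\omega)\cos\omega$ and $F_1(2\omega)\sin2\omega=2\alpha(\omega)Y_-(\omega)$. By Leibniz's rule, (A.3) and (A.5),
$$\begin{aligned}\mathcal E_2(F_0)+\mathcal E_2(F_1)&\le\tfrac14\big\{\|(Y_+\cos)''\|^2+\|(\alpha Y_-)''\|^2\big\}\\&\le\tfrac12\mathcal E_2(F)+C\mathcal E_1(F)\le\tfrac34\mathcal E_2(F)+C_1\mathcal L(Y).\end{aligned}$$

Set $\mathcal E=\mathcal E_2+C_1\mathcal E_1$. Adding $C_1$ times (A.4) and using (A.3), we obtain
$$\mathcal E(F_0)+\mathcal E(F_1)\le\mathcal E(F)-\tfrac14\mathcal E_2(F)\le\rho^2\mathcal E(F),\qquad\rho^2=1-\frac1{4(1+C_1)}.$$
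Since $Y(0)=Y(\pi)=0$, we also have $\|F\|\le C\sup|Y'|\le C\mathcal E(F)^{1/2}$. Induction in (A.2), starting from the space $\mathcal S_0$ of constants, gives $\operatorname{dist}^2(F,\mathcal S_m)\le C\rho^{2m}\mathcal E(F)$.

Now take $F=2\cos k\omega$, for which $\mathcal E(F)\le Ck^4$, and apply (A.1). The last assertion follows from (2.1), since $\bigcup_m\mathcal B_m$ is dense in $\ell^2$. $\Box$

### Three lemmas

The lemmas use only Assumption 1. By rescaling, assume from now on that $\sum_t\sigma_t^4=1$. Put
$$\lambda=\lambda(K),\qquad\delta=\lambda^\gamma,\qquad\eta=\lambda(1)^{\gamma/4}.$$
Then $\max(\lambda,\eta^4)\le\delta$, $\sigma_t\le\eta$ and $\sum_t\sigma_t^p\le\eta^{p+4}$. We may assume that $\delta$ is below a small constant, since otherwise the asserted error bounds are trivial.

Let $[a]$ denote $a$ clipped to $[-\eta,\eta]$. Take independent variables $\zeta_t$, independent of everything else, such that $\zeta_t=\eta\operatorname{sign}E(y_t-[y_t])$ with probability $|E(y_t-[y_t])|/\eta$, and $\zeta_t=0$ otherwise. This probability is at most $C\sigma_t^p\eta^{-p}$. Adjoining $\zeta_t$ to $\epsilon_t$ does not change $\beta(h)$ for $h\ge1$.

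Define $x_t=[y_t]+\zeta_t$. Then $Ex_t=0$, $|x_t|\le2\eta$ and $\|x_t\|_p\le C\sigma_t$. Since clipping is Lipschitz, $x_t$ is NED in $L_p$ with bound $C\sigma_t\theta_h$. Also,
$$E|x_t-y_t|^j\le C\sigma_t^p\eta^{j-p}\quad(0<j\le p),\qquad P(x_t\ne y_t\text{ for some }t)\le C\eta^4. \tag{A.6}$$

**Lemma A.1.** *Let $D$ be the diameter of $\{t_1,\dots,t_j\}$, and let $\sigma_*=\max_i\sigma_{t_i}$.*

*(i) For $2\le j\le8$, $|\operatorname{cum}(x_{t_1},\dots,x_{t_j})|\le C\theta_D\,\eta^{(j-4)_+}\sigma_*^{\min(j,4)}$. For $j\le4$, the same bound holds for $y$.*

*(ii) For $j=2,4$, the joint moments of $x$ and $y$ at these times differ by at most $C\eta^{j-p}\sigma_*^p$, and so do the joint cumulants. For $j=2$, the difference is also at most $C\theta_D\eta^{-2}\sigma_*^4$.*

*Proof.* By Hölder's inequality, $|\operatorname{cum}(X_1,\dots,X_j)|\le C\prod_i\|X_i\|_{p_i}$ when $\sum_i1/p_i\le1$. This proves (i) for bounded $D$.

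Otherwise, order the times in $\{1,\dots,T\}$. Two neighbours are at least $D/7$ apart, and this gap splits the times into two groups. With $h=\lfloor D/21\rfloor$, replace each $x_{t_i}$ in turn by $E(x_{t_i}|\mathcal F_{t_i-h}^{t_i+h})$. Each factor changes by at most $C\sigma_*\theta_h$ in $L_p$.

Next, couple the later group with a copy independent of the earlier group, which makes the cumulant zero. Each factor now changes by at most $C\sigma_*\beta(h)^{1-4/p}$ in $L_{p/(p-3)}$. In every replacement, bound $\min(j,4)-1$ other factors in $L_p$ and the rest by $2\eta$. This proves (i).

The first claim in (ii) follows by replacing one factor at a time and using (A.6) in $L_{p/(p-j+1)}$. For the last claim, (A.6) gives $\|x_t-y_t\|_{p/3}\le C\sigma_t^3\eta^{-2}$. Moreover,
$$|(a-[a])-(b-[b])|\le|a-b|(a^2+b^2)/\eta^2,$$
so $x_t-y_t$ is NED in $L_{p/3}$ with bound $C\sigma_t^3\eta^{-2}\theta_h$. Apply the argument for (i) to $\operatorname{cov}(x_t-y_t,x_s)$ and $\operatorname{cov}(y_t,x_s-y_s)$. $\Box$

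Let $w_t=\sum_s(1+|t-s|)^{-2}\sigma_s^4$ and $w(I)=\sum_{t\in I}w_t$. Then $\sigma_t^4\le w_t$ and $\sum_tw_t\le C$. Every window $J$ of $K$ times has $w(J)\le C\lambda$. Let $\bar R$ be the vector $R$ computed from $x$, and define
$$R_k^I=\sum_{t\in I}\{x_tx_{t-k}-E(x_tx_{t-k})\},\qquad1\le k\le K.$$

**Lemma A.2.** *(i) For $h\ge0$,*
$$\sum_{s,s':\ |s-t|\ge h,\ |s'-t|\ge h}|\operatorname{cov}(x_tx_{t-k},x_sx_{s'})|\le C(1+h)^{-4}(w_t+w_{t-k}),$$
*and likewise for $y$. In particular, $\|\Gamma\|\le C$, and $\|\operatorname{var}(R^I)\|\le C\{w(I)+r\lambda\}$ if $I$ is a union of $r$ intervals.*

*(ii) $|E\bar R-ER|+\|\operatorname{var}(\bar R)-\Gamma\|_F\le C\eta^4$.*

*Proof.* (i) Write $c_{ts}=E(x_tx_s)$. The covariance equals $c_{ts}c_{t-k,s'}+c_{ts'}c_{t-k,s}$ plus a fourth cumulant. Lemma A.1 and the Cauchy–Schwarz inequality give
$$\sum_{|s-t|\ge h}|c_{ts}|\le C(1+h)^{-4}w_t^{1/2},$$
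which handles the two products. For the cumulant, use
$$\theta_D\le(1+h)^{-4}(1+|t-s|)^{-2}(1+|t-s'|)^{-2}.$$
The operator norms are bounded by the largest absolute row sums, and $w(I-k)\le w(I)+Cr\lambda$.

(ii) Let $\Delta_{ts}=E(x_tx_s)-E(y_ty_s)$. By Lemma A.1(ii),
$$\sum_t|\Delta_{t,t+j}|\le C\min(\eta^6,\eta^{-2}\theta_{|j|})\le C\eta^4\theta_{|j|}^{1/4}.$$
Hence $\sum_{t,s}|\Delta_{ts}|\le C\eta^4$, which bounds the difference of the means.

The products of covariances contribute to $\operatorname{var}(\bar R)-\Gamma$ four matrices of the form $\sum_{t,s}\Delta_{ts}(c_{t\pm k,s\pm l})_{k,l}$, where $c$ is the covariance of $x$ or of $y$. Each inner matrix has squared Frobenius norm at most $C\sum_kw_{t\pm k}\le C$.

Finally, sum the absolute differences of fourth cumulants over the translates of a fixed quadruple. The result is at most $C\min(\eta^8,\theta_D)\le C\eta^4\theta_D^{1/2}$, which is summable over the three offsets. $\Box$

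The next lemma is the source of the window condition, and the reason why no constant depends on the dimension.

**Lemma A.3.** *For all sets $I_1,\dots,I_4$ and all $K\times K$ matrices $M,Q$,*
$$\sum_{k_1,\dots,k_4}\big|M_{k_1k_2}Q_{k_3k_4}\operatorname{cum}(R^{I_1}_{k_1},\dots,R^{I_4}_{k_4})\big|\le C\delta\|M\|_F\|Q\|_F.$$

*Proof.* Apply the product formula to the four products $x_{t_i}x_{t_i-k_i}$, take absolute values, and let each $t_i$ run over all times. Partitions with a singleton contribute zero.

Each remaining partition defines a connected multigraph. Its vertices $v$ are the blocks, and edge $i$ joins the blocks containing $t_i$ and $t_i-k_i$. The degrees $d_v$ are at least two and sum to eight. Put $n_v=\min(d_v,4)$ and $n=\sum_vn_v\in[4,8]$.

In the bound of Lemma A.1(i), replace $\sigma_*^{n_v}$ by a sum over the members of the block. Call the selected time $\tau_v$, and fix the offsets of the other members from it. A block has at most seven offsets, and $\theta_D$ is summable over them. Given the offsets, the lags are
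$$k_i(\tau)\equiv\tau_{a_i}-\tau_{b_i}+o_i\pmod T,$$
where $a_i,b_i$ are the ends of edge $i$ and $o_i$ is fixed. Extend $M$ and $Q$ by zero to all residues. Since $\eta^{8-n}\lambda^{n/4-1}\le\delta$, it suffices to prove, uniformly in the offsets, that
$$\sum_\tau|M_{k_1(\tau)k_2(\tau)}Q_{k_3(\tau)k_4(\tau)}|\prod_v\sigma_{\tau_v}^{n_v}\le C\lambda^{n/4-1}\|M\|_F\|Q\|_F. \tag{A.7}$$

Split the circle into arcs $J$ having between $K$ and $2K$ points. If $\tau_1\in J$ and the summand is nonzero, then $\tau_v$ lies in an arc $J_v$, obtained by shifting $J$ by a fixed amount and extending it by $3K$ on both sides. The masses $\mu_{J,v}=\sum_{t\in J_v}\sigma_t^4$ satisfy $\mu_{J,v}\le8\lambda$ and $\sum_J\mu_{J,v}\le C$. Therefore
$$\sum_J\prod_v\mu_{J,v}^{n_v/4}\le\sum_J\sum_v\mu_{J,v}^{n/4}\le C\lambda^{n/4-1}.$$
Fix $J$, and put $f_v(t)=\sigma_t^{n_v}1(t\in J_v)$ and $\kappa(k)=\sum_{\tau:k(\tau)=k}\prod_vf_v(\tau_v)$. Then (A.7) follows from
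$$\sum_k|M_{k_1k_2}Q_{k_3k_4}|\kappa(k)\le\|M\|_F\|Q\|_F\prod_v\mu_{J,v}^{n_v/4}. \tag{A.8}$$
By connectedness, $k(\tau)=k(\tau')$ exactly when $\tau'$ is a common translate of $\tau$. We prove (A.8) in two cases.

*Case 1: some degree exceeds two.* With $F_v(h)=\sum_tf_v(t)f_v(t+h)$, we have $\sum_k\kappa(k)^2=\sum_h\prod_vF_v(h)$. Young's convolution inequality gives
$$\|F_v\|_{\ell^{q_v}}\le\|f_v\|_{\ell^{4/n_v}}^2=\mu_{J,v}^{n_v/2},\qquad1/q_v=n_v/2-1.$$
Either one degree is at least four, or two degrees equal three. So $\sum_v1/q_v\ge1$, and Hölder's inequality for counting measure yields $\sum_k\kappa(k)^2\le\prod_v\mu_{J,v}^{n_v/2}$. The Cauchy–Schwarz inequality gives (A.8).

*Case 2: all degrees equal two.* The graph is a four-cycle. For suitable signs $s_i$, the sum $\sum_is_ik_i(\tau)$ is a constant $o$ modulo $T$. Fix the residue $\ell=s_1k_1+s_2k_2$. Choose a vertex $v_0$ that meets exactly one of edges 1 and 2. Then $\tau_{v_0}$ is determined by $\ell$ and the other three times. Applying the Cauchy–Schwarz inequality over translates, we find
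$$\sum_{k:\,s_1k_1+s_2k_2\equiv\ell}\kappa(k)^2\le\|f_{v_0}\|_{\ell^2}^2\prod_{v\ne v_0}\|f_v\|_{\ell^2}^2=\prod_v\mu_{J,v}.$$
Let $M_\ell$ retain the entries of $M$ with $s_1k_1+s_2k_2\equiv\ell$, and let $Q_\ell$ retain those of $Q$ with $s_3k_3+s_4k_4\equiv o-\ell$. The left side of (A.8) is at most
$$\prod_v\mu_{J,v}^{1/2}\sum_\ell\|M_\ell\|_F\|Q_\ell\|_F\le\prod_v\mu_{J,v}^{1/2}\,\|M\|_F\|Q\|_F.\qquad\Box$$

### Proof of Theorem 2.2

Nonsingularity follows from Proposition 2.1 and Assumption 2. Write $A\mathbf W_m=U'R$, where the columns of $U$ lie in $\mathcal B_m$ and $U'\Gamma U=I_d$. Then $d\le K$, $\|U\|^2\le1/c_0$ and $\|UU'\|_F^2\le Cd$.

For $Y=U'R^I$ and $Y^\circ=U'R^{I^\circ}$, the product formula and Lemma A.3 give
$$\begin{aligned}\operatorname{var}(Y'Y^\circ)&\le2d\|\operatorname{var}Y\|\|\operatorname{var}Y^\circ\|+C\delta d,\\E(v'Y)^4&\le(3\|\operatorname{var}Y\|^2+C\delta)|v|^4.\end{aligned} \tag{A.9}$$
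Here we took $M=Q=UU'$ and $M=Q=Uvv'U'$, respectively.

Fix $a\in\mathbb R^d$ and let $\nu^2=d+|a|^2$. For a centered vector $Y$, put
$$F(Y)=\{|Y+a|^2-E|Y+a|^2\}/\nu.$$
Let $N=\lfloor\delta^{-1/3}\rfloor$ and $0<\varepsilon\le1$. Let $\psi$ satisfy $|\psi^{(j)}|\le C\varepsilon^{-j}$ for $0\le j\le3$. We first prove
$$|E\psi(F(U'R))-E\psi(F(Z))|\le C\varepsilon^{-3}N^{-1/2}. \tag{A.10}$$

*Step 1: truncation.* Let $X=U'(\bar R-E\bar R)$. Under $H_0$, $ER=0$. So Lemma A.2(ii) gives $|U'E\bar R|\le C\eta^4$ and $\|\operatorname{var}X-I_d\|_F\le C\eta^4$. In particular, $|E|X|^2-d|\le C\eta^4\sqrt d$. By (A.6), replacing $U'R$ with $X$ in (A.10) costs at most $C\varepsilon^{-1}\eta^4$.

*Step 2: blocks of equal weight.* Put $h=NK$. Divide $\{1,\dots,T\}$ alternately into gaps and blocks, starting with a gap. Each gap has $4h$ points, and each block is extended until its $w$-weight first reaches $1/N$. The last piece may be incomplete. There are $r\le CN$ blocks $I_j$, each of weight at most $C/N$. The gaps have total weight at most $CN^2\lambda\le C/N$.

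Let $X_j=U'R^{I_j}$ and $S=\sum_jX_j$. By Lemma A.2(i),
$$\|\operatorname{var}X_j\|\le C/N,\qquad\|\operatorname{var}(X-S)\|\le C/N. \tag{A.11}$$
Since $|X+a|^2-|S+a|^2=(X-S)'(X+S+2a)$, (A.9) gives $\|F(X)-F(S)\|_2\le CN^{-1/2}$.

*Step 3: independence.* Let $X_j^*$ be independent with the laws of the $X_j$, and let $S^*=\sum_jX_j^*$. If $t$ and $s$ lie in different blocks, then $s$ and $s-l$ are at distance at least $h$ from $t$ for all $l\le K$. Lemma A.2(i) therefore gives
$$\|\operatorname{var}S-\operatorname{var}S^*\|\le Ch^{-4},\qquad\big|E|S|^2-E|S^*|^2\big|\le Cdh^{-4}\le CN^{-4}. \tag{A.12}$$

Let $\tilde x_t=E(x_t|\mathcal F_{t-h}^{t+h})$, and define $\tilde X_j$ from $\tilde x$ as $X_j$ is defined from $x$. The variable $\tilde x_t$ obeys the same moment and NED bounds as $x_t$. The difference $x_t-\tilde x_t$ has $L_p$ norm at most $C\sigma_t\theta_h$. Its NED bound at radius $i$ is $C\sigma_t\theta_{\max(h,i)}\le C\sigma_t\theta_h^{1/2}\theta_i^{1/2}$.

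By the product formula and the proof of Lemma A.1(i), the covariance of $(x_t-\tilde x_t)x_{t-k}$ and $(x_s-\tilde x_s)x_{s-k}$ is thus bounded by
$$C\theta_h\big(\theta_{|t-s|}^{1/2}+\theta_{|t-s+k|}^{1/2}\big)(\sigma_t^4+\sigma_{t-k}^4+\sigma_s^4+\sigma_{s-k}^4).$$
Its sum over $t,s$ is at most $C\theta_h$. The terms $\tilde x_t(x_{t-k}-\tilde x_{t-k})$ are treated in the same way. Hence
$$E|X_j-\tilde X_j|^2\le CK\theta_h\le CN^{-8}.$$

The $\tilde X_j$ depend on stretches of $\{\epsilon_t\}$ that are at least $h$ apart, and the initial gap prevents wrapping around. By coupling, they agree with independent copies outside an event of probability $r\beta(h)\le CN^{-7}$.

Now pass from $X_j$ to $\tilde X_j$, then to independent copies of $\tilde X_j$, and then to $X_j^*$, using independent copies of the pairs $(X_j,\tilde X_j)$. The first and last moves change the sum by $O(N^{-3})$ in $L_2$. Together with (A.12), this gives
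$$|E\psi(F(S))-E\psi(F(S^*))|\le C\varepsilon^{-1}N^{-3}.$$

*Step 4: Gaussian replacement.* We use Lindeberg's method, as Xu, Zhang and Wu (2014) did for squared norms of independent sums; see also Fang and Koike (2020). Let $Z_j$ be independent centered Gaussian vectors with $\operatorname{var}Z_j=\operatorname{var}X_j$. By (A.9) and (A.11), both $Y=X_j^*$ and $Y=Z_j$ satisfy
$$E(v'Y)^4\le C|v|^4N^{-2},\qquad\operatorname{var}|Y|^2\le CdN^{-2}.$$
Put $V=a+\sum_{i<j}Z_i+\sum_{i>j}X_i^*$. By independence, the coordinates of $V-a$ have bounded fourth moments, so $E|V|^4\le C\nu^4$. Write
$$F(V-a+Y)=b+A_1+A_2,\qquad A_1=2V'Y/\nu,\quad A_2=(|Y|^2-E|Y|^2)/\nu.$$
Here $b$ is a function of $V$ that is the same for both choices of $Y$.

Given $V$, both $A_1$ and $A_2$ are centered. Also, $EA_1^4\le CN^{-2}$ and $EA_2^2\le CN^{-2}$. Since $E\{\psi'(b)A_2\}=0$, deleting $A_2$ changes $E\psi$ by at most $C\varepsilon^{-2}E(|A_1A_2|+A_2^2)$. Taylor's formula then gives
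$$E\psi(b+A_1+A_2)=E\psi(b)+\tfrac12E\{\psi''(b)E(A_1^2|V)\}+O(\varepsilon^{-3}N^{-3/2}).$$
The two leading terms agree for $X_j^*$ and $Z_j$. Replacing all $r$ vectors therefore costs $C\varepsilon^{-3}N^{-1/2}$.

The sum $\sum_jZ_j$ has the law of $\Omega^{1/2}Z$ with $\Omega=\operatorname{var}S^*$. Step 1, (A.11) and (A.12) give $\|\Omega-I_d\|\le CN^{-1/2}$. Hence $\|F(\Omega^{1/2}Z)-F(Z)\|_2\le CN^{-1/2}$, and (A.10) is proved.

*Step 5: removing the smoothing.* The characteristic function $f$ of $|Z+a|^2$ satisfies
$$|f(t)|=(1+4t^2)^{-d/4}\exp\{-2|a|^2t^2/(1+4t^2)\}.$$
This is at most $e^{-c\nu^2t^2}$ for $|t|\le1/2$, and at most $Ce^{-c\nu^2}|t|^{-1/2}$ otherwise. Esseen's inequality (Petrov (1995)) bounds the probability of any interval of length $l$ by $Cl\int_{|t|\le1/l}|f(t)|dt$. Taking $l=2\varepsilon\nu$ gives
$$\sup_xP(|F(Z)-x|\le\varepsilon)\le C\varepsilon^{1/2}. \tag{A.13}$$

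Approximate indicators of half-lines by functions $\psi$. By (A.10) and (A.13), the error on balls centered at $-a$ is at most $C(\varepsilon^{1/2}+\varepsilon^{-3}N^{-1/2})$. The choice $\varepsilon=N^{-1/7}$ gives $CN^{-1/14}\le C\delta^{1/42}$, uniformly in $a$.

Open half-spaces are increasing unions of balls, and closed half-spaces are their complements. This proves (2.2). The last assertion is the case $A=e_n'$. $\Box$

### Proof of Theorem 3.1

Part (i) is (2.2) with $A=\Sigma_m^{-1/2}$.

For (ii), let $d=2^m-1$. Write $MFB_m=|X|^2$ with $X=U'R$ and $U'\Gamma U=I_d$, and put $\Pi=UU'$. Here $\Gamma$ is diagonal with entries at most one, so $\operatorname{tr}\Pi\ge\operatorname{tr}(\Pi\Gamma)=d$.

We have $X_i=u'A_iu$, where $A_i$ is symmetric with entries $\frac12U_{ki}\sigma_t\sigma_{t\pm k}$ in positions $(t,t\pm k)$. The cumulant formula for Gaussian quadratic forms gives
$$\operatorname{cum}(X_i,X_i,X_j,X_j)=32\operatorname{tr}(A_i^2A_j^2)+16\operatorname{tr}(A_iA_jA_iA_j)\ge16\operatorname{tr}(A_i^2A_j^2).$$
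Thus $\operatorname{var}|X|^2\ge2d+16\|\sum_iA_i^2\|_F^2$. For a window $J$ attaining $\lambda_*=\lambda_*(K)$,
$$\sum_{t\in J}\Big(\sum_iA_i^2\Big)_{tt}\ge\frac14\sum_k\Pi_{kk}\sum_{t\in J}\sigma_t^2\sigma_{t-k}^2\ge\frac{\lambda_*d}4.$$
By the Cauchy–Schwarz inequality and $K=(L-1)d$, the variable $V=(MFB_m-d)/\sqrt{2d}$ satisfies
$$EV^2\ge1+\frac{\lambda_*^2}{2(L-1)}. \tag{A.14}$$

Suppose $\mathcal K_m(MFB_m)\to0$. Then $V$ is tight. Since it is a Gaussian polynomial of degree four, $\|V\|_4\le9\|V\|_2$ (Janson (1997, Chapter 5)). The Paley–Zygmund inequality and tightness now show that $EV^2$, and hence $EV^4$, is bounded. Standardized chi-squared variables also have bounded fourth moments. So $EV^2\to1$ by uniform integrability, and (A.14) forces $\lambda_*\to0$. $\Box$

### Proof of Theorem 3.2

By (A.6), we may compute both $R$ and $\widehat\Gamma$ from $x$, at a cost of $C\eta^4$ in probability. Under $H_0$, and since $2K<T$,
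$$\Gamma_{kl}=1(k=l)\Gamma^0_k+\sum_jc_{kl}(j),$$
where $j$ runs over the residues modulo $T$, and
$$\Gamma_k^0=\sum_tEy_t^2\,Ey_{t-k}^2,\qquad c_{kl}(j)=\sum_t\operatorname{cum}(y_t,y_{t-k},y_{t-j},y_{t-j-l}).$$
Lemma A.1 gives $|c_{kl}(j)|\le C\theta_{\max(k,l,|j|)}$.

Write $\Xi=\widehat\Gamma-\Gamma=\Xi_1+\Xi_2$, where $\Xi_2$ is diagonal with entries $(\widehat\Gamma_{kk}-\Gamma_k^0)1(k>q)$. Put $\Lambda=\sum_{k,l}|\Xi_{1,kl}|+\|\Xi_2\|_F$. We claim that
$$E\Lambda\le C\kappa,\qquad\kappa=q^{-1}+q^4\eta^2+\delta^{1/2}. \tag{A.15}$$

*The part $\Xi_1$.* The fraction of $c_{kl}(j)$ omitted by the corner estimator is at most $\max(k,l,|j|)/q$. These omissions total at most $C/q$.

The corner involves $O(q^3)$ sums $\sum_tx_tx_{t-k}x_{t-j}x_{t-j-l}$. By Lemma A.1(ii), truncation changes the mean of each by at most $C\eta^8$. By the product formula, Lemma A.1(i) and $\sigma_t\le\eta$, the summands at $t$ and $s$ have covariance at most $C\eta^4\sigma_*^4\theta_{(|t-s|-3q)_+}$ in absolute value. So each sum has variance at most $Cq\eta^4$. Altogether,
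$$E\sum_{k,l}|\Xi_{1,kl}|\le C(q^{-1}+q^4\eta^2).$$

*The part $\Xi_2$.* Let $a_t=Ex_t^2$ and $z_t=x_t^2-a_t$. For $k>q$,
$$\Xi_{2,kk}=\Big(\sum_ta_ta_{t-k}-\Gamma_k^0\Big)+\sum_tz_t(a_{t-k}+a_{t+k})+\sum_tz_tz_{t-k}.$$
As a vector in $k$, the first term has norm at most $C\lambda^{1/2}\sum_t|\Delta_{tt}|\le C\eta^4$, with $\Delta$ as in Lemma A.2.

The product formula and Lemma A.1(i) give
$$\sum_s|\operatorname{cov}(z_t,z_s)|\le Cw_t,\qquad|\operatorname{cum}(z_{t_1},\dots,z_{t_4})|\le C\eta^4\theta_D\sigma_*^4.$$
The second term is centered, and its variances sum over $k$ to at most $C\sum_{t,k}w_t(\sigma_{t-k}^4+\sigma_{t+k}^4)\le C\lambda$. The third term has mean $O(\theta_k)$, and its variances sum to at most $C\sum_{t,k}w_tw_{t-k}+C\eta^4\le C\delta$. Hence $E\|\Xi_2\|_F^2\le C(\delta+q^{-2})$, which proves (A.15).

*Comparison of the statistics.* We may assume $\kappa\le1$. Let $d=2^m-1$ and $\Pi=B_m(B_m'\Gamma B_m)^{-1}B_m'=UU'$. Define $\widehat\Pi$ likewise from $\widehat\Gamma$. Since $\|\Xi\|\le\Lambda$, on the event $\{\Lambda\le c_0/2\}$ the matrix $\widehat\Pi$ exists, $\|\widehat\Pi\|\le2/c_0$, and
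$$\widehat\Pi-\Pi=-\Pi\Xi\Pi+\Pi\Xi\widehat\Pi\Xi\Pi.$$
Put $V=\Pi\bar R$ and $\Theta=(\sum_kV_k^4)^{1/2}$. Then $|V'\Xi V|\le\Lambda\Theta$ and $|\Xi V|^2\le\Lambda^2\Theta$. On the same event, therefore,
$$|MFB_m^s-MFB_m|\le C\Lambda\Theta.$$

By (A.9) and Lemma A.2, $E\Theta^2\le C\sum_k\Pi_{kk}^2\le Cd$. With $\varepsilon=\kappa^{1/2}$, the Markov and Cauchy–Schwarz inequalities give
$$P(\Lambda\Theta>\varepsilon\sqrt d)\le\Big(\frac{E\Lambda\,E\Theta}{\varepsilon\sqrt d}\Big)^{1/2}\le C\kappa^{1/4}.$$
Also, $P(\Lambda>c_0/2)\le C\kappa$. Theorem 3.1(i) and (A.13) with $a=0$ now yield $\mathcal K_m(MFB_m^s)\le C(\delta^{1/42}+\kappa^{1/4})$. This implies the stated bound. $\Box$

### Proof of Theorem 3.3

Let $s_T=\sum_t\sigma_t^2$. Summing (3.1) over $l$ gives $c_1K\le s_T(K\lambda)^{1/2}$, so $s_T^2\ge c_1^2K/\lambda\to\infty$. Lemma A.1(i) gives $|ER_l|\le C\theta_ls_T$, and hence $|ER|\le Cs_T$.

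Let $v$ be the projection of $e_k$ on $\mathcal B_m$. By Theorem 2.1, $|v-e_k|\to0$. Thus, for large $T$, we have $k\le K$ and
$$|v'ER|\ge|ER_k|-C|v-e_k|s_T\ge cs_T.$$
By Lemma A.2(i), $\operatorname{var}(v'R)\le C$. So $|v'R|\ge cs_T/2$ with probability tending to one.

Hölder's inequality gives $E|\widehat\Gamma_{jl}|\le Cq$ in the corner and $E\widehat\Gamma_{ll}\le C$ outside it. As $|v|\le1$, it follows that $E(v'\widehat\Gamma v)\le Cq^2$. Therefore
$$\frac K{MFB_m^s}\le\frac{K\,v'\widehat\Gamma v}{(v'R)^2}=O_p(q^2\lambda)=o_p(1).$$
Since $K\ge2^m-1$ and the critical value is $O(2^m)$, both conclusions follow. $\Box$
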